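\documentclass[twoside,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\pp}{\varphi}
\newcommand{\ka}{\kappa}
\newcommand{\xon}{\underline{x}}
\newcommand{\xbo}{\overline{x}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\Large\textbf{Synchronizing weakly pulse-coupled oscillators\\ uniformly in the size of the network}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study all-to-all networks of identical pulse-coupled oscillators with absorption, non-additive pulses and a $C^2$ phase transition curve. Let $Z$ be the infinitesimal phase response curve and $W(\pp)=Z'(\pp)+Z'(1-\pp)$. Aeyels and Wylleman proved that if $W>0$, a weakly coupled network of given size synchronizes for almost all initial conditions. We reach this conclusion below a coupling threshold that does not depend on the number of oscillators, and under a weaker hypothesis, which is optimal among conditions on $W$ up to cases of equality. The main step shows that, for weak coupling and almost all initial conditions, the inequality $Z(1)>Z(0)$ alone bounds the final number of clusters independently of the size of the network. For $Z$ of class $C^3$ we give an explicit bound and show that it is attained. As an application we determine, apart from one borderline case, when weakly coupled exponential integrate-and-fire oscillators synchronize, for firing thresholds in an explicit range.
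\end{abstract}

\section{Introduction}\label{sec:intro}

Take $N$ identical oscillators, each described by a phase that runs from $0$ to $1$ at constant speed. On reaching $1$ an oscillator fires and restarts, and its pulse, of strength $\eps$, shifts the phases of all the others. Those that are pushed out of the interval $(0,1)$ are absorbed: they join the firing oscillator in a cluster, which from then on acts as one oscillator. For weak pulses the shift at phase $\pp$ is close to $\eps Z(\pp)$, where $Z$ is the infinitesimal phase response curve (iPRC).

Which iPRC's drive such a network into a single cluster? Must the coupling be made weaker as the network grows? And if several clusters remain, how many can there be?

For Peskin's model \cite{Peskin}, and for all excitatory integrate-and-fire oscillators with $Z'>0$, Mirollo and Strogatz \cite{MS} established synchronization for almost all initial conditions. Aeyels and Wylleman \cite{AW} removed the monotonicity assumption in the case of weak coupling. Their condition is
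\begin{equation}\label{AW}
W(\pp)\equiv Z'(\pp)+Z'(1-\pp)>0,\qquad \pp\in[0,1].
\end{equation}
It does not involve $N$. The admissible range of $\eps$, however, is found in \cite{AW} for each $N$ separately, by expanding the dynamics of one round of $N$ firings about the identity. An oscillator receives $N-1$ pulses per round, so this expansion gives no information when $\eps N$ is of order one.

Other global results concern monotone responses, for finite networks \cite{MauSep08,Canavier} and for a continuum of oscillators \cite{MauSep11}; see \cite{CDRZ} for further work on the continuum, and \cite{MHMS,MSS} for the difficulties met in the non-monotone case. Calamai, Olmi, Politi and Torcini \cite{CPT,OPT} found that, for pulses of finite width, the short-wavelength linear stability of the evenly spread state is governed by the jump of the velocity field between threshold and reset. The corresponding quantity here is
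\[
\Delta\equiv Z(1)-Z(0).
\]

Our first result gives $\Delta$ a global role. If $\Delta>0$, there are $\eps_+>0$ and $k$ such that, for every $N$ and every $\eps\in(0,\eps_+]$, almost every initial condition ends in at most $k$ clusters (Theorem \ref{thm:clusters}). We assume only that the phase transition curve is $C^2$, as in \cite{AW}; the shape of $Z$ inside the interval is arbitrary. If $Z$ is of class $C^3$, one can take
\begin{equation}\label{bound}
k\le 1+\frac{1}{2\Delta}\int_0^1\pp(1-\pp)\,[Z'''(\pp)]_+\,d\pp,\qquad [x]_+=\max(x,0).
\end{equation}
The integer part of this bound is attained for each of its values. If $\Delta<0$, no bound independent of $N$ and $\eps$ exists.

Only finitely many network sizes are then left to be examined, and this leads to our improvement of the main theorem of \cite{AW}. Suppose that
\begin{gather}
Z'(\tfrac12)>0\quad\text{and}\quad Z(\pp)>Z(1-\pp)\ \text{ for }\ \tfrac12<\pp\le1,\label{pair}\\
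W(\pp_1)+W(\pp_2)+W(\pp_3)>0\ \text{ for }\ \pp_1,\pp_2,\pp_3\ge0,\ \ \pp_1+\pp_2+\pp_3=1.\label{triple}
\end{gather}
Then there is a single $\eps_+>0$ below which networks of \emph{every} size synchronize for almost all initial conditions (Theorem \ref{thm:sync}). The measure of the initial conditions not yet synchronized after $m$ firings is at most $Ce^{-c\eps m}$, where only the prefactor $C$ depends on $N$ and $\eps$.

Since $W(\frac12)=2Z'(\frac12)$ and $Z(\pp)-Z(1-\pp)=\int_{1/2}^\pp W$, both \eqref{pair} and \eqref{triple} are conditions on $W$, and both follow from \eqref{AW}. They allow $W$ to change sign. Up to cases of equality they cannot be weakened: if one of the inequalities is strictly reversed somewhere, some integrate-and-fire model with that $W$ fails to synchronize from an open set of initial conditions, however weak the coupling. We also show that weak coupling cannot be dropped, even under \eqref{AW}.

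The proofs build on the volume argument of \cite{MS,AW}. We measure volume with a density, as in Dulac's criterion and in Rantzer's approach to almost global stability \cite{Rantzer}. For large networks the density is essentially the reciprocal of the product of the gaps between neighbouring oscillators. This choice, and the appearance of $Z'''$, were suggested by the products of sines of gaps used by Watanabe and Strogatz \cite{WS}, and by the link between cross-ratios and the Schwarzian derivative in one-dimensional dynamics \cite{dMvS}.

Finally, a variant of \eqref{bound} gives a second criterion for synchronization. We apply it to exponential integrate-and-fire oscillators whose firing threshold lies in an explicit range, including cases where \eqref{AW} and \eqref{triple} fail.

\section{Networks of oscillators}\label{sec:networks}

This section recalls the model of \cite{AW}, in a form that puts no restriction on the sign of the phase response.

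\subsection{Oscillator model and interaction}\label{sec:oscillator}

A free oscillator has a phase $\pp\in[0,1)$ with $d\pp/dt=1/T$. A \emph{phase transition curve} (PTC) is a $C^2$ function $\ka:\R^2\to\R$ with $\ka(0,\pp)=\pp$. We write
\[
\ka_\eps(\pp)=\ka(\eps,\pp),\qquad z_\eps(\pp)=\ka_\eps(\pp)-\pp,\qquad Z(\pp)=\frac{\partial\ka}{\partial\eps}(0,\pp).
\]
The iPRC $Z$ is of class $C^1$. A pulse of strength $\eps>0$ moves a phase $\pp\in(0,1)$ to $\ka_\eps(\pp)$ if this number lies in $(0,1)$. Otherwise the receiving oscillator is \emph{absorbed}.

For small $\eps$ this covers the continuous, phase-advancing curves with properties P1--P4 of \cite{AW}: if $\ka^*$ is the $C^2$ extension in P4, take $\ka(\eps,\pp)=\ka^*(\eps,\pp)-\ka^*(0,\pp)+\pp$.

Put $\ell_\eps=\log\ka_\eps'$. We fix $K\ge1$ and $\eps_0\in(0,1]$ such that, on $[0,1]$ and for $0<\eps\le\eps_0$,
\begin{equation}\label{K}
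|z_\eps|,\ |z_\eps'|,\ |\ell_\eps|\ \le\ K\eps\ \le\ \tfrac12 .
\end{equation}
In particular $\frac12\le\ka_\eps'\le2$. Since $\ka$ is $C^2$, as $\eps\to0$ we have
\begin{equation}\label{limits}
z_\eps/\eps\to Z,\qquad \ell_\eps/\eps\to Z',\qquad \ell_\eps'\to0,\qquad\text{uniformly on }[0,1].
\end{equation}
Unless stated otherwise, $\eps\le\eps_0$. The maximum norm on $[0,1]$ is written $\|\cdot\|$.

\subsection{Network model}

A \emph{cluster} is a maximal set of oscillators with the same phase. A cluster that reaches phase $1$ sends one pulse of strength $\eps$ to all other clusters, whatever its size (\emph{non-additive} pulses). The clusters absorbed by this pulse merge with it and emit no further pulse, and the merged cluster restarts from $0$. A cluster thus behaves as a single oscillator. The \emph{size} of a configuration is its number of clusters, and the network is \emph{synchronized} when the size is $1$.

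\subsection{Integrate-and-fire oscillators}\label{sec:IF}

Let $F$ be positive and $C^1$ on $[\xon,\xbo]$. In the \emph{neural} model $(F,\xon,\xbo)$ a state $x$ obeys $dx/dt=F(x)$, is reset from $\xbo$ to $\xon$, and is raised by $\eps$ at each incoming pulse. Extend $F$ to a positive $C^1$ function on $\R$ that is constant outside a bounded interval, and put
\[
T=\int_{\xon}^{\xbo}\frac{dx}{F(x)},\qquad g(x)=\frac1T\int_{\xon}^x\frac{dx'}{F(x')},\qquad f=g^{-1}.
\]
The PTC is $\ka_\eps(\pp)=g(f(\pp)+\eps)$. It is increasing in $\pp$ for every $\eps>0$, and
\begin{equation}\label{neural}
Z=\frac{1}{T\,F\circ f},\qquad Z'=-\frac{F'}{F}\circ f,\qquad
\int_\pp^{\ka_\eps(\pp)}\frac{d\psi}{Z(\psi)}=\eps,\qquad \ka_\eps'=\frac{Z\circ\ka_\eps}{Z}.
\end{equation}
Every positive $Z\in C^1[0,1]$ is the iPRC of a neural model: take $f(\pp)=\int_0^\pp d\psi/Z(\psi)$ and $F=1/(Z\circ f^{-1})$ on $[0,f(1)]$.

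\subsection{Phase space and firing map}

We observe the network just before each firing. A configuration of size $N=n+1$ is given by the phases of the $n$ clusters that are not about to fire, that is, by a point of
\[
S_n=\{\theta\in\R^n\mid 0<\theta_1<\dots<\theta_n<1\}.
\]
The space $S_0$ is a single point. We always write $n=N-1$, and `almost all' refers to the Lebesgue measure $\mu_n$ on $S_n$. Define maps of $\R^l$ by
\begin{align*}
\tau_\eps(\theta)&=(\ka_\eps(\theta_1),\dots,\ka_\eps(\theta_l)),\\
\sigma_l(\theta)&=(1-\theta_l,\ \theta_1+1-\theta_l,\ \dots,\ \theta_{l-1}+1-\theta_l).
\end{align*}
The affine map $\sigma_l$ describes the free motion up to the next firing. It preserves $S_l$ and $\mu_l$, and $\sigma_l^{l+1}=\mathrm{id}$.

As $\ka_\eps$ is increasing, the clusters that escape absorption at a firing form a block $\theta_{i+1},\dots,\theta_{i+l}$, possibly empty. The \emph{firing map} \cite{MS} is
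\begin{equation}\label{firing}
h_\eps(\theta)=\sigma_l\big(\tau_\eps(\theta_{i+1},\dots,\theta_{i+l})\big)\in S_l .
\end{equation}

\section{Main theorems}\label{sec:main}

We first show that volume grows along orbits without absorption, treating all large sizes at once and then each remaining size separately. The theorems on clusters and synchronization follow by induction on the size.

\subsection{Absorption}

\subsubsection{Jacobian determinant of the firing map}

Fix $N\ge2$ and $\eps$. The initial conditions that undergo $m$ firings without absorption form the open set
\[
A_m=\{\theta\in S_n\mid h_\eps^m(\theta)\in S_n\}.
\]
On $A_m$ the map $h_\eps^m=(\sigma_n\circ\tau_\eps)^m$ is a diffeomorphism onto its image. Put $J_m=|\det Dh_\eps^m|$, so that
\begin{equation}\label{J1}
J_1(\theta)=\prod_{i=1}^n\ka_\eps'(\theta_i)\ge2^{-n}.
\end{equation}

\begin{defn}
Let $a>0$. The size $N$ is \emph{$a$-expanding} at pulse strength $\eps$ if there is $C>0$ such that $J_m\ge C^{-1}e^{am}$ on $A_m$ for all $m\ge0$.
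\end{defn}

It is enough to find $C$ such that
\begin{equation}\label{rounds}
J_{pN}\ge C^{-1}e^{apN}\quad\text{on }A_{(p+2)N},\qquad p=0,1,\dots,
\end{equation}
because the remaining firings, fewer than $3N$ in number, are covered by \eqref{J1}. For an $a$-expanding size, a change of variables gives
\begin{equation}\label{pullback}
\mu_n\{\theta\in A_m\mid h_\eps^m(\theta)\in B\}\le Ce^{-am}\mu_n(B)
\end{equation}
for every Borel set $B\subset S_n$.

\subsubsection{Key observation: large networks}

Consider two neighbouring clusters as they pass the threshold. When the leader fires, the follower is shifted by about $\eps Z(1)$. When the follower fires, the leader is shifted by about $\eps Z(0)$. A short gap therefore loses about $\eps\Delta$, and its relative loss is larger the shorter it is. If no absorption is to occur, the other pulses must make up for this loss by stretching the gaps, and that stretching shows in the Jacobian.

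\begin{prop}\label{prop:large}
Suppose that $\Delta>0$. There are $N_1\ge2$ and $\eps_1,\eta>0$, depending only on $\ka$, such that for $0<\eps\le\eps_1$ every size $N\ge N_1$ is $\eta\min(1,\eps N)$-expanding.
\end{prop}

\begin{proof}
Put $\eta=\Delta/(6+12K)$. Choose a polynomial $P$ with $\|Z'-P\|\le\eta/4$, put $K_1=3K+\|P'\|$, and take an integer $N_1\ge\max(2,K_1/\eta)$. By \eqref{limits} there is $\eps_1\le\min(\eps_0,\eta/K_1)$ such that for $0<\eps\le\eps_1$
\begin{equation}\label{choice}
z_\eps(1)-z_\eps(0)-K^2\eps^2\ge\frac{\eps\Delta}{2},\qquad
\|\ell_\eps-\eps P\|\le\frac{\eta\eps}{2},\qquad \|\ell_\eps'\|\le\eta .
\end{equation}
Fix such an $\eps$ and $N\ge N_1$. Write $h=h_\eps$ and $w=\min(1,\eps N)$, and note that $K_1\eps\le\eta w$.

\emph{Step 1: the gap that crosses the threshold.} For $\theta\in A_2$ put
\[
\gamma=1-\theta_n,\qquad t=h(\theta)_1=\gamma-z_\eps(1-\gamma),\qquad \gamma^*=\ka_\eps(t).
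\]
All three numbers lie in $(0,1)$, and $t\le\gamma+K\eps$. By \eqref{K} and \eqref{choice},
\[
\gamma-\gamma^*=z_\eps(1-\gamma)-z_\eps(t)\ge z_\eps(1)-z_\eps(0)-K\eps(\gamma+t)\ge\frac{\eps\Delta}{2}-2K\eps\gamma .
\]
Using $\gamma^*>0$, $2K\eps\le1$ and $\log x\ge1-1/x$, we obtain
\begin{equation}\label{gain}
\gamma>\frac{\eps\Delta}{4},\qquad \log\frac{\gamma}{\gamma^*}\ge\frac{\eps\Delta}{2\gamma}-2K\eps .
\end{equation}

\emph{Step 2: the product of the gaps.} On $A_1$ define
\[
u_0=\ka_\eps(\theta_1),\qquad u_i=\theta_{i+1}-\theta_i\ \ (1\le i<n),\qquad u_n=1-\theta_n,
\]
and $Q=u_0u_1\cdots u_n\in(0,1)$. For $\theta\in A_2$, formula \eqref{firing} and the mean value theorem give points $\xi_i\in(\theta_i,\theta_{i+1})$ with
\begin{equation}\label{shift}
u_0(h\theta)=\gamma^*,\quad u_1(h\theta)=u_0(\theta),\quad
u_{i+1}(h\theta)=\ka_\eps'(\xi_i)\,u_i(\theta)\ \ (1\le i<n).
\end{equation}
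Multiplying these equalities and comparing with \eqref{J1}, we find
\begin{equation}\label{identity}
\log J_1(\theta)=\log\frac{Q(h\theta)}{Q(\theta)}+\log\frac{\gamma}{\gamma^*}+\ell_\eps(\theta_n)
+\sum_{i=1}^{n-1}\big[\ell_\eps(\theta_i)-\ell_\eps(\xi_i)\big].
\end{equation}
The intervals $(\theta_i,\xi_i)$ are disjoint. By the third inequality in \eqref{choice}, the last sum is therefore at most $\eta$ in absolute value. By the second inequality it is also at most $\eta\eps N+\eps\|P'\|$. Hence it is at most $\eta w+\eps\|P'\|$ in absolute value. With \eqref{K}, \eqref{gain} and $K_1\eps\le\eta w$, this yields
\begin{equation}\label{onestep}
\log J_1(\theta)\ge\log\frac{Q(h\theta)}{Q(\theta)}+\frac{\eps\Delta}{2\gamma}-2\eta w,\qquad\theta\in A_2 .
\end{equation}

We also need a lower bound for $Q$. If $\theta\in A_{N+1}$ and $0\le i\le n$, then $h^{n-i}\theta\in A_2$, so \eqref{gain} and \eqref{shift} give $\eps\Delta/4<u_n(h^{n-i}\theta)\le2^nu_i(\theta)$. Thus
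\begin{equation}\label{Qlower}
Q\ge q\equiv(2^{-n-2}\eps\Delta)^N\quad\text{on }A_{N+1}.
\end{equation}

\emph{Step 3: one round.} Let $\theta\in A_{N+1}$. For $0\le r\le n$ put $\theta^r=h^r\theta$, and let $\gamma_r,t_r$ be the values of $\gamma,t$ at $\theta^r$. The cluster that fires first then travels from $0$ to $1$ through $N$ free runs, of lengths $t_0,\dots,t_n$, and $n$ jumps. Hence
\[
1=\sum_{r=0}^nt_r+\sum_{r=1}^nz_\eps(\theta^r_r).
\]
Since $|t_r-\gamma_r|\le K\eps$, it follows that $\sum_r\gamma_r\le1+2K\eps N$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{harmonic}
\sum_{r=0}^n\frac{\eps\Delta}{2\gamma_r}\ge\frac{N\Delta}{2}\,\frac{\eps N}{1+2K\eps N}\ge\frac{N\Delta\,w}{2(1+2K)}=3\eta wN .
\end{equation}

Now let $\theta\in A_{(p+2)N}$ and add \eqref{onestep} over the first $pN$ firings. The terms with $Q$ telescope. By \eqref{Qlower}, \eqref{harmonic} and $Q<1$ we get $\log J_{pN}(\theta)\ge\log q+\eta w\,pN$, which is \eqref{rounds}.
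\end{proof}

\subsubsection{Networks of a given size}

Fix $N\ge2$. Give the firing cluster the label $0$, put $\theta_0=0$ and $\theta_N=1$, and let $y_i=\theta_{i+1}-\theta_i$, $0\le i\le n$, be the gaps. For $0\le i,j\le n$ define
\[
\alpha_{ji}=\begin{cases}\theta_i-\theta_j,&j\le i,\\ 1+\theta_i-\theta_j,&j>i,\end{cases}
\qquad \beta_{ji}=\alpha_{ji}+y_i,\qquad v_i=\sum_{j\ne i}Z(\alpha_{ji}).
\]
In the uncoupled network, gap $i$ occupies the interval $[\alpha_{ji},\beta_{ji}]$ when cluster $j$ fires. For each $j$ these $N$ intervals partition $[0,1]$.

The \emph{return map} $R_\eps=(\sigma_n\circ\tau_\eps)^N$ is defined on $\R^n$, is $C^2$ jointly in $(\eps,\theta)$, and equals $h_\eps^N$ on $A_N$. Moreover $R_0=\mathrm{id}$, and any compact subset of $S_n$ lies in $A_N$ for small $\eps$. In one round, $\theta_i$ changes by the jumps of cluster $i$ minus the jumps of cluster $0$. Therefore
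\begin{equation}\label{expansion}
R_\eps=\mathrm{id}+\eps X+o(\eps)\ \text{ in }C^1(\overline{S_n}),\qquad X_i=v_i-v_0 .
\end{equation}
Differentiation gives the sum on which the argument of \cite{AW} rests:
\begin{equation}\label{div}
\dv X=\sum_j\sum_{i\ne j}Z'(\alpha_{ji})=\sum_{0\le j<i\le n}W(\theta_i-\theta_j).
\end{equation}
With $v_N=v_0$, we have $\sum_jZ(\alpha_{ji})=v_i+Z(0)$ and $\sum_jZ(\beta_{ji})=v_{i+1}+Z(1)$. The derivative of the gap $y_i$ along $X$ is thus
\begin{equation}\label{Y}
Y_i\equiv v_{i+1}-v_i=\sum_{j=0}^n\big[Z(\beta_{ji})-Z(\alpha_{ji})\big]-\Delta,
\end{equation}
and in particular
\begin{equation}\label{Ysmall}
|Y_i+\Delta|\le N\|Z'\|\,y_i .
\end{equation}

Call $V\in C^1(\R^n)$ a \emph{weight} for the size $N$ if $\dv X+X\cdot\nabla V>0$ on $\overline{S_n}$.

\begin{lem}\label{lem:weight}
If the size $N$ has a weight, there is $c_N>0$ such that $N$ is $c_N\eps$-expanding for all sufficiently small $\eps$.
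\end{lem}

\begin{proof}
By \eqref{expansion}, uniformly on $\overline{S_n}$,
\[
\log\det DR_\eps+V\circ R_\eps-V=\eps\,(\dv X+X\cdot\nabla V)+o(\eps).
\]
For some $c_N>0$ and all small $\eps$ this is at least $c_N\eps N$. Adding over $p$ rounds gives $\log J_{pN}\ge c_N\eps\,pN-2\max_{\overline{S_n}}|V|$ on $A_{pN}$, and \eqref{rounds} follows.
\end{proof}

\begin{prop}\label{prop:W}
Under \eqref{pair} the size $2$ has a weight. Under \eqref{triple} every size $N\ge3$ has a weight.
\end{prop}

\begin{proof}
For $N=2$ we have $X(\theta)=Z(\theta)-Z(1-\theta)$. With $V=M(\theta-\frac12)^2$,
\[
\dv X+X\cdot\nabla V=W(\theta)+2M(\theta-\tfrac12)X(\theta).
\]
By \eqref{pair}, $W>0$ near $\frac12$, and $(\theta-\frac12)X(\theta)>0$ on $[0,1]\setminus\{\frac12\}$. So $V$ is a weight for large $M$.

For $N\ge3$ take $V=0$. Each pair of clusters lies in $N-2$ triples, and $W(\pp)=W(1-\pp)$. By \eqref{div},
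\[
(N-2)\dv X=\sum_{0\le i<j<l\le n}\big[W(\theta_j-\theta_i)+W(\theta_l-\theta_j)+W(1-\theta_l+\theta_i)\big].
\]
Each bracket is positive by \eqref{triple}.
\end{proof}

\begin{rem}
That positivity of \eqref{div} suffices for absorption at size $N$ is observed in \cite[Remark 3.10]{AW}. There the case $N=2$ leads back to \eqref{AW}. The non-constant weight for two clusters removes this obstacle.
\end{rem}

\subsubsection{A weight built from the gaps}

Let $\lambda<\pi^2$ be real, and let $s$ solve $s''+\lambda s=0$, $s(0)=0$, $s'(0)=1$. Then $s>0$ on $(0,1]$. The function $b=s'/s$ satisfies $b'=-1/s^2$, so it decreases on $(0,1]$ from the limit $+\infty$ at $0$. The addition formulas for $s$ give
\begin{equation}\label{addition}
b(x)\pm b(y)=\frac{s(y\pm x)}{s(x)s(y)}.
\end{equation}
For $Z\in C^3[0,1]$ with $\Delta>0$ define
\begin{equation}\label{Lambda}
\begin{gathered}
\Lambda_\lambda=\frac1{2\Delta}\int_0^1s(\pp)s(1-\pp)\,\big[Z'''(\pp)+4\lambda Z'(\pp)\big]_+\,d\pp,\\
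\rho_\lambda(N)=\frac{s(1-1/N)}{s(1/N)}=s(1)\big[b(1/N)-b(1)\big].
\end{gathered}
\end{equation}
The sequence $\rho_\lambda(N)$ increases to infinity, with $\rho_\lambda(1)=0$ and $\rho_\lambda(2)=1$. For $\lambda=0$ we have $s(\pp)=\pp$ and $\rho_0(N)=N-1$.

\begin{prop}\label{prop:third}
Let $Z\in C^3[0,1]$, $\Delta>0$ and $\lambda<\pi^2$. Every size $N$ with $\rho_\lambda(N)>\Lambda_\lambda$ has a weight.
\end{prop}

\begin{proof}
We first treat the singular function $-\sum_i\log s(y_i)$, that is, we show that
\[
\Psi\equiv\dv X-\sum_{i=0}^nb(y_i)Y_i>0\quad\text{on }S_n .
\]
For $0\le\alpha<\beta\le1$ and $\pp\in[\alpha,\beta]$ put
\begin{align*}
E(\alpha,\beta)&=\tfrac12\big[Z'(\alpha)+Z'(\beta)\big]-b(\beta-\alpha)\big[Z(\beta)-Z(\alpha)\big],\\
G_{\alpha\beta}(\pp)&=\frac{s(\pp-\alpha)\,s(\beta-\pp)}{s(\beta-\alpha)}.
\end{align*}
Being a product of two solutions of $s''+\lambda s=0$, the function $G=G_{\alpha\beta}$ satisfies $G'''+4\lambda G'=0$. It vanishes at $\alpha$ and $\beta$, with $G'(\alpha)=1=-G'(\beta)$ and $G''(\alpha)=G''(\beta)=-2b(\beta-\alpha)$. Integration by parts gives
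\begin{equation}\label{green}
E(\alpha,\beta)=\frac12\int_\alpha^\beta G_{\alpha\beta}\,(Z'''+4\lambda Z')\,d\pp .
\end{equation}
By \eqref{addition}, $1/G_{\alpha\beta}(\pp)=b(\pp-\alpha)+b(\beta-\pp)$ on $(\alpha,\beta)$. As $b$ decreases, $0\le G_{\alpha\beta}\le G_{01}$ there. For each $j$, therefore,
\begin{equation}\label{partition}
\sum_iE(\alpha_{ji},\beta_{ji})-E(0,1)\ge-\frac12\int_0^1G_{01}\,[Z'''+4\lambda Z']_+\,d\pp=-\frac{\Delta\Lambda_\lambda}{s(1)} .
\end{equation}
The points $\alpha_{ji}$, $i\neq j$, are the interior nodes of the $j$-th partition, so
\[
\sum_{i\ne j}Z'(\alpha_{ji})=\sum_i\tfrac12\big[Z'(\alpha_{ji})+Z'(\beta_{ji})\big]-E(0,1)-b(1)\Delta .
\]
Together with \eqref{div} and \eqref{Y} this gives
\begin{equation}\label{Psi}
\Psi=\sum_j\Big[\sum_iE(\alpha_{ji},\beta_{ji})-E(0,1)\Big]+\Delta\sum_i\big[b(y_i)-b(1)\big].
\end{equation}

The sum $\sum_ib(y_i)$ tends to $+\infty$ at the boundary of $S_n$, so it has an interior minimum. For fixed $d\in(0,1]$, the product $s(x)s(d-x)$ has derivative $s(d-2x)$, so on $(0,d)$ it is maximal only at $x=d/2$. By \eqref{addition}, $b(x)+b(d-x)$ is minimal only there. All gaps are thus equal at the minimum, and $\sum_ib(y_i)\ge Nb(1/N)$. From \eqref{partition} and \eqref{Psi},
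\[
\Psi\ge\frac{N\Delta}{s(1)}\big[\rho_\lambda(N)-\Lambda_\lambda\big]>0 .
\]

It remains to remove the singularity. By \eqref{Ysmall} there is $\delta\in(0,1)$ such that $b(\delta)>0$, and $Y_i\le-\Delta/2$ whenever $y_i\le\delta$. For $M>b(\delta)$ let $b_M=\min(b,M)$ on $(0,1]$, extended continuously to $\R$, and put $V=-\sum_i\int_0^{y_i}b_M$. Then
\[
\dv X+X\cdot\nabla V=\dv X-\sum_ib_M(y_i)Y_i .
\]
If $b_M(y_i)<M$ for all $i$, then $\theta\in S_n$ and this expression equals $\Psi>0$. Otherwise some gap has $b_M(y_i)=M$. That gap is shorter than $\delta$ and contributes at least $M\Delta/2$. The other gaps of length at most $\delta$ contribute positive terms. The longer gaps and $\dv X$ contribute an amount that is bounded independently of $M$ and $\theta$. So $V$ is a weight for large $M$.
\end{proof}

\subsection{Synchronization}

The next proposition is a quantitative form of the induction in \cite[Theorem 3.2]{MS} and \cite[Proposition 3.8]{AW}. For a given integer $k\ge1$, let $B^n_m$ be the Borel set of those $\theta\in S_n$ for which $h_\eps^m(\theta)$ has more than $k$ clusters.

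\begin{prop}\label{prop:induction}
Fix $\eps$, $k$ and $a>0$. If every size $N>k$ is $a$-expanding, then for each $n$ there is $C_n$ such that $\mu_n(B^n_m)\le C_n(m+1)^ne^{-am}$ for all $m\ge0$.
\end{prop}

\begin{proof}
For $n<k$ the sets are empty. Let $n\ge k$ and assume the claim in all lower dimensions. Below, $C$ denotes constants that do not depend on the number of firings. Put
\[
D_j=\{\theta\in S_n\mid h_\eps(\theta)\in B^l_j\text{ for some }l<n\}.
\]
Split $D_j$ according to the block of $l$ surviving clusters in \eqref{firing}. Since $\ka_\eps'\ge\frac12$, the coordinates in the block range over a set of measure at most $2^l\mu_l(B^l_j)$. The other coordinates lie in $(0,1)$. Hence $\mu_n(D_j)\le C(j+1)^{n-1}e^{-aj}$.

A point $\theta\in B^n_m$ either lies in $A_m$, or has its first absorption at firing $r+1$ for some $r<m$. In the second case $\theta\in A_r$ and $h_\eps^r(\theta)\in D_{m-r-1}$. By \eqref{pullback},
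\[
\mu_n(B^n_m)\le Ce^{-am}+C\sum_{r=0}^{m-1}e^{-ar}(m-r)^{n-1}e^{-a(m-r-1)}\le C(m+1)^ne^{-am}.\qedhere
\]
\end{proof}

We can now state the two main results.

\begin{thm}\label{thm:clusters}
Let $\ka$ be a PTC whose iPRC satisfies $Z(1)>Z(0)$.
\begin{enumerate}
\item[(a)] There are an integer $k$ and numbers $\eps_+,c>0$, depending only on $\ka$, with the following property. For every $N\ge2$ and $\eps\in(0,\eps_+]$ there is $C=C(\ka,N,\eps)$ such that, for all $m\ge0$,
\begin{equation}\label{tail}
\mu_n\{\theta\in S_n\mid h_\eps^m(\theta)\text{ has more than $k$ clusters}\}\le Ce^{-c\eps m}.
\end{equation}
In particular, almost every initial condition reaches a configuration of at most $k$ clusters after finitely many firings.
\item[(b)] If $Z\in C^3[0,1]$ and $\lambda<\pi^2$, then (a) holds with $k$ the largest integer such that $\rho_\lambda(k)\le\Lambda_\lambda$, the constants being allowed to depend on $\lambda$. For $\lambda=0$ this is the bound \eqref{bound}.
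\item[(c)] If $Z\in C^3[0,1]$ and $\Lambda_\lambda<1$ for some $\lambda<\pi^2$, then (a) holds with $k=1$. This is the case, for instance, if $Z'$ is concave.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:sync}
Let $\ka$ be a PTC whose iPRC satisfies \eqref{pair} and \eqref{triple}, as it does under \eqref{AW}. There are $\eps_+,c>0$, depending only on $\ka$, such that for every $N\ge2$ and every $\eps\in(0,\eps_+]$ the network synchronizes for almost all initial conditions, and \eqref{tail} holds with $k=1$.
\end{thm}

\begin{proof}[Proof of Theorems \ref{thm:clusters} and \ref{thm:sync}]
In both theorems $\Delta>0$; in the second, take $\pp=1$ in \eqref{pair}. Since $\min(1,\eps N)\ge\eps$, Proposition \ref{prop:large} shows that all sizes $N\ge N_1$ are $\eta\eps$-expanding for $\eps\le\eps_1$.

Let $k\ge1$ be such that every size $N$ with $k<N<N_1$ has a weight. There are finitely many of these sizes. By Lemma \ref{lem:weight} there are $\eps_+,c>0$ such that all sizes $N>k$ are $2c\eps$-expanding for $\eps\le\eps_+$. Proposition \ref{prop:induction} then gives \eqref{tail}, because $(m+1)^ne^{-c\eps m}$ is bounded in $m$. Letting $m\to\infty$ gives the statement on almost all initial conditions.

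For Theorem \ref{thm:clusters}(a) take $k=N_1-1$. For (b) the weights come from Proposition \ref{prop:third}. Part (c) follows from (b) and $\rho_\lambda(2)=1$; if $Z'$ is concave, then $\Lambda_0=0$. For Theorem \ref{thm:sync} take $k=1$ and use Proposition \ref{prop:W}.
\end{proof}

For neural models the number of clusters is bounded at all pulse strengths.

\begin{cor}
For a neural model with $F(\xbo)<F(\xon)$ there is an integer $k$ such that, for every $N$ and every $\eps>0$, almost every initial condition ends in at most $k$ clusters.
\end{cor}

\begin{proof}
By \eqref{neural}, $\Delta>0$, so Theorem \ref{thm:clusters} covers $\eps\le\eps_+$. In a round without absorption, the cluster that fires first receives $N-1$ pulses on its way from $\xon$ to $\xbo$. For $\eps>\eps_+$ this forces $N<1+(\xbo-\xon)/\eps_+$.
\end{proof}

\subsection{Sharpness of the conditions}\label{sec:sharp}

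We say that \emph{$N$ clusters persist} at strength $\eps$ if $\bigcap_mA_m$ contains a non-empty open subset of $S_n$.

\begin{lem}\label{lem:sink}
Suppose that $X(p)=0$ at some $p\in S_n$, and that all eigenvalues of $DX(p)$ have negative real part. Then $N$ clusters persist for all small $\eps$. This applies if $Z'(j/N)=-\nu<0$ for $j=1,\dots,n$.
\end{lem}

\begin{proof}
Choose an inner product, a number $a>0$ and a closed ball $B\subset S_n$ about $p$ for that inner product, such that $\langle DX(\theta)u,u\rangle\le-2a|u|^2$ for $\theta\in B$ and all $u$. For small $\eps$ we have $B\subset A_N$. By \eqref{expansion}, $DR_\eps$ has norm at most $1-a\eps$ on $B$, and $|R_\eps(p)-p|=o(\eps)$. Hence $R_\eps(B)\subset B$ for small $\eps$.

For the last statement take $p_i=i/N$. All $v_i$ are equal at $p$, and $DX(p)=-N\nu\,\mathrm{id}$.
\end{proof}

\begin{prop}\label{prop:sharp}
\begin{enumerate}
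\item[(a)] If $Z(\pp_0)<Z(1-\pp_0)$ for some $\pp_0\in(\frac12,1]$, in particular if $Z'(\frac12)<0$, then two clusters persist for all small $\eps$.
\item[(b)] Let $W$ be continuous on $[0,1]$ with $W(\pp)=W(1-\pp)$. If the sum in \eqref{triple} is negative somewhere, there is a neural model with this $W$ in which three clusters persist for all small $\eps$.
\item[(c)] If $\Delta<0$, then for each $N\ge2$, $N$ clusters persist for all sufficiently small $\eps$, depending on $N$.
\item[(d)] For each integer $k\ge2$ and each $\zeta>0$ there is a smooth neural model with $\Delta>0$ and $1+\Lambda_0<k+\zeta$ in which $k$ clusters persist for all small $\eps$.
\item[(e)] There is a smooth neural model with $W\equiv2$ in which three clusters persist at some (not small) strength $\eps>0$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) By continuity we may take $\pp_0<1$. Then $X(\pp_0)<0<X(1-\pp_0)$. For small $\eps$ the interval $[1-\pp_0,\pp_0]$ lies in $A_2$, and the increasing map $R_\eps$ sends it into itself.

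(b) By continuity there is $p\in S_2$ whose gaps satisfy $W(y_0)+W(y_1)+W(y_2)<0$ and for which the six numbers $y_i,\,1-y_i$ are distinct. Put
\[
Z(\pp)=\frac12\int_{1/2}^\pp W+U(\pp),
\]
with $U$ smooth and $U(\pp)=U(1-\pp)$. Every such $Z$ has the given $W$, and the values and derivatives of $U$ at the three gaps of $p$ can be prescribed freely.

With indices modulo $3$ we have $v_i=Z(1-y_i)+Z(y_{i-1})$, so $U$ contributes $U(y_{i+1})-U(y_{i-1})$ to $Y_i$. The linear map $L:(w_i)\mapsto(w_{i+1}-w_{i-1})$ preserves the plane $\sum_iw_i=0$ and has determinant $3$ on it. As $\sum_iY_i=0$, we can choose the values $U(y_i)$ so that $X(p)=0$. Take $U'(y_i)=M$ for all three gaps. In gap coordinates, $DX(p)$ is then $ML$ plus a map independent of $M$, so its determinant is $3M^2+O(M)>0$ for large $M$. By \eqref{div} its trace is $\sum_iW(y_i)<0$. Lemma \ref{lem:sink} applies. Adding a constant to $U$ does not change $X$ and makes $Z$ positive, hence the iPRC of a neural model.

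(c) By \eqref{Ysmall} there is $\delta\in(0,1/N)$ such that $Y_i\ge|\Delta|/2$ whenever $y_i\le2\delta$. For small $\eps$, the map $R_\eps$ lengthens every gap $y_i\le2\delta$ and changes the other gaps by less than $\delta$. The compact set $\{y_i\ge\delta\text{ for all }i\}$ is then invariant, lies in $A_N$, and has interior points.

(d) Mollify $[d-\pp]_+$, with $d$ slightly below $1/k$. This gives a smooth convex function $\chi$ that vanishes on $[1/k,1]$ and is uniformly as close as we wish to $[1/k-\pp]_+$. Let $Z$ be positive with $Z'=\chi-\nu$, where $\nu>0$ is small. By Lemma \ref{lem:sink}, $k$ clusters persist for small $\eps$. Since $Z'''\ge0$, formula \eqref{green} with $\lambda=0$ gives
\[
1+\Lambda_0=\frac{Z'(0)+Z'(1)}{2\Delta}.
\]
The numerator is as close as we wish to $1/k$, and the denominator to $1/k^2$.

(e) Consider the convex set of smooth positive functions $Z$ with
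\[
Z(1-\pp)=Z(\pp)+1-2\pp,\qquad Z(0.1)=2,\quad Z(0.4)=1,\quad Z(0.5)=3 .
\]
It is non-empty, and all its members have $W\equiv2$. Put
\[
I(Z)=\int_{0.1}^{0.4}\frac{d\pp}{Z}-\int_{0.5}^{0.9}\frac{d\pp}{Z}
=\int_{0.1}^{0.4}\Big(\frac1Z-\frac1{Z+1-2\pp}\Big)d\pp-\int_{0.5}^{0.6}\frac{d\pp}{Z}.
\]
Changing $Z$ inside $(0.1,0.4)$, and correspondingly inside $(0.6,0.9)$, leaves the last integral fixed. The integral before it can be made arbitrarily large by lowering $Z$, and arbitrarily small by raising $Z$. So $I$ takes both signs, and by convexity it vanishes at some member of the set.

For that member put $\eps=\int_{0.1}^{0.4}d\pp/Z$. By \eqref{neural}, $\ka_\eps(0.1)=0.4$ and $\ka_\eps(0.5)=0.9$, with $\ka_\eps'(0.1)=1/2$ and $\ka_\eps'(0.5)=14/15$. Thus $(0.1,0.5)\in A_1$ is a fixed point of $h_\eps$, with derivative
\[
\begin{pmatrix}0&-14/15\\ 1/2&-14/15\end{pmatrix}.
\]
Its eigenvalues are complex, of modulus $\sqrt{7/15}<1$. The fixed point is therefore attracting.
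\end{proof}

\begin{rem}
For $Z(\pp)=1+\pp+\frac{\omega}{4\pi}\sin4\pi\pp$, with $\omega\ge0$, we have $W=2+2\omega\cos4\pi\pp$. Condition \eqref{AW} holds only for $\omega<1$, whereas Theorem \ref{thm:sync} applies for $\omega<2$. Indeed, \eqref{pair} follows from $(\sin x)/x>-1/\pi$ for $x>0$. Condition \eqref{triple} follows because the cosines of three angles with sum $4\pi$ add up to at least $-3/2$. For $\omega>2$ we have $Z'(\frac13)=Z'(\frac23)=1-\omega/2<0$, and three clusters persist for small $\eps$. The value $2$ is thus the exact boundary in this family.
\end{rem}

\subsection{Inhibitory coupling}

Theorems \ref{thm:clusters} and \ref{thm:sync} make no assumption on the sign of $z_\eps$. They apply to pulses that delay the phase, with absorption at $0$, and to responses that change sign. In the convention of \cite{AW}, where inhibition means $\eps<0$, one applies them to $\ka(-\eps,\pp)$, which replaces $Z$ by $-Z$ in all hypotheses. In particular, the inhibitory synchronization theorem of \cite{AW} also holds with a threshold independent of $N$.

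\section{Synchronization of a network of EIF oscillators}\label{sec:EIF}

Theorem \ref{thm:clusters}(c) can be checked on the vector field of a neural model, without computing the iPRC. From \eqref{neural} and $d/d\pp=TF\,d/dx$ we find
\begin{equation}\label{Fform}
Z'''+4\lambda Z'=-\frac{T^2}{F}\Big[F^2F'''-2FF'F''+F'^3+\frac{4\lambda}{T^2}F'\Big],
\end{equation}
with the right-hand side evaluated at $x=f(\pp)$. If $F$ is $C^3$, $F(\xbo)<F(\xon)$, and the bracket is non-negative on $[\xon,\xbo]$ for some $\lambda<\pi^2$, then $\Lambda_\lambda=0$.

In dimensionless form, the \emph{exponential integrate-and-fire} (EIF) oscillator \cite{EIF} has
\[
F(x)=S-x+e^x,\qquad S>-1 .
\]
If $\xbo<0$, then $Z'>0$ and the result of \cite{MS} applies. We consider $\xbo\ge0$.

\begin{cor}\label{cor:EIF}
Consider an EIF model with $\xbo\ge0$ and $\xbo+\sqrt{e^{\xbo}-1}\le S+1$.
\begin{enumerate}
\item[(a)] If $F(\xbo)<F(\xon)$, there is $\eps_+>0$ such that for every $N$ and every $\eps\in(0,\eps_+]$ the network synchronizes for almost all initial conditions.
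\item[(b)] If $F(\xbo)>F(\xon)$, then for each $N\ge2$, $N$ clusters persist for all sufficiently small $\eps$.
\end{enumerate}
\end{cor}

\begin{proof}
Take $\lambda=-T^2/4$. The bracket in \eqref{Fform} becomes
\[
e^x\big[F^2-2F(e^x-1)+(e^x-1)(e^x-2)\big]=e^x\big[(S+1-x)^2-(e^x-1)\big].
\]
This is non-negative for $x\le0$, and for $0\le x\le\xbo$ by the assumption on $\xbo$. So (a) follows from Theorem \ref{thm:clusters}(c). Part (b) is Proposition \ref{prop:sharp}(c).
\end{proof}

Part (a) includes models that violate \eqref{AW}. Let $\xbo>0$, and let $x_*<0$ satisfy $F(x_*)=F(\xbo)$. The function $F'$ is strictly convex and has integral zero over $[x_*,\xbo]$, so $F'(x_*)+F'(\xbo)>0$. For $\xon$ slightly below $x_*$ we therefore have $F(\xbo)<F(\xon)$ and, by \eqref{neural}, $W(0)<0$. Both \eqref{AW} and \eqref{triple} fail for these models.

\begin{rem}
For the quadratic model $F=S+x^2$, $S>0$, studied in \cite{MHMS,AW}, the bracket in \eqref{Fform} vanishes for $\lambda=ST^2<\pi^2$. Theorem \ref{thm:clusters}(c) thus applies whenever $\xon+\xbo<0$. For weak coupling, the extra condition $S+\xon\,\xbo>0$ of \cite{AW} is not needed, in agreement with the simulations reported there.
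\end{rem}

\section{Summary and Discussion}

For weakly coupled all-to-all networks with non-additive pulses, the sign of $Z(1)-Z(0)$, when non-zero, decides whether the final number of clusters is almost surely bounded independently of $N$ and $\eps$. When the sign is positive, the interior shape of the iPRC matters for absorption at finitely many sizes only. This gives the theorem of Aeyels and Wylleman with one coupling threshold for all networks, under conditions on $W$ that are optimal up to cases of equality. For $Z$ of class $C^3$ it also gives the sharp bound \eqref{bound}.

The optimality concerns criteria that use $W$ alone. Section \ref{sec:EIF} shows that a particular iPRC may synchronize although \eqref{triple} fails, and we have not characterized all synchronizing iPRC's. The prefactor in \eqref{tail} depends on $N$, so we obtain no bound on the synchronization time that is uniform in $N$. Finally, Proposition \ref{prop:large} uses the fact that neighbouring clusters emit equal pulses. Pulses that grow with the size of the cluster, as in \cite{OKeeffe}, are not covered.

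\begin{thebibliography}{99}

\bibitem{Peskin} C.~S. Peskin, \emph{Mathematical Aspects of Heart Physiology}, Courant Institute of Mathematical Sciences, New York, 1975.

\bibitem{MS} R.~E. Mirollo and S.~H. Strogatz, Synchronization of pulse-coupled biological oscillators, \emph{SIAM J. Appl. Math.} 50 (1990), 1645--1662.

\bibitem{AW} D. Aeyels and L. Wylleman, Synchronizing pulse-coupled oscillators by constraining the phase response curve, arXiv:1409.3515 (2014).

\bibitem{MauSep08} A. Mauroy and R. Sepulchre, Clustering behaviors in networks of integrate-and-fire oscillators, \emph{Chaos} 18 (2008), 037122.

\bibitem{Canavier} C.~C. Canavier and R.~A. Tikidji-Hamburyan, Globally attracting synchrony in a network of oscillators with all-to-all inhibitory pulse coupling, \emph{Phys. Rev. E} 95 (2017), 032215.

\bibitem{MauSep11} A. Mauroy and R. Sepulchre, Global analysis of a continuum model for monotone pulse-coupled oscillators, arXiv:1102.4511 (2011).

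\bibitem{CDRZ} J.~A. Carrillo, X. Dou, P. Roux and Z. Zhou, Classical solutions of a mean field system for pulse-coupled oscillators: long time asymptotics versus blowup, arXiv:2404.13703 (2024).

\bibitem{MHMS} A. Mauroy, J.~M. Hendrickx, A. Megretski and R. Sepulchre, Global analysis of firing maps, \emph{Proc. 19th International Symposium on Mathematical Theory of Networks and Systems}, Budapest, 2010.

\bibitem{MSS} A. Mauroy, P. Sacr\'e and R. Sepulchre, Kick synchronization versus diffusive synchronization, arXiv:1209.4970 (2012).

\bibitem{CPT} M. Calamai, A. Politi and A. Torcini, Stability of splay states in globally coupled rotators, arXiv:0903.1867 (2009).

\bibitem{OPT} S. Olmi, A. Politi and A. Torcini, Stability of the splay state in networks of pulse-coupled neurons, arXiv:1201.6594 (2012).

\bibitem{Rantzer} A. Rantzer, A dual to Lyapunov's stability theorem, \emph{Systems Control Lett.} 42 (2001), 161--168.

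\bibitem{WS} S. Watanabe and S.~H. Strogatz, Constants of motion for superconducting Josephson arrays, \emph{Physica D} 74 (1994), 197--253.

\bibitem{dMvS} W. de Melo and S. van Strien, \emph{One-Dimensional Dynamics}, Springer, Berlin, 1993.

\bibitem{EIF} N. Fourcaud-Trocm\'e, D. Hansel, C. van Vreeswijk and N. Brunel, How spike generation mechanisms determine the neuronal response to fluctuating inputs, \emph{J. Neurosci.} 23 (2003), 11628--11640.

\bibitem{OKeeffe} K.~P. O'Keeffe, Arithmetic of the sync basin for pulse-coupled oscillators, arXiv:2609.01668 (2026).

\end{thebibliography}

\end{document}
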